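# A short proof of strong convergence for the generalized viscosity implicit rules in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two strong convergence theorems of Ke and Ma (Fixed Point Theory Appl. 2015:190) on the generalized viscosity implicit rules for a nonexpansive mapping with a fixed point in a Hilbert space. The squared error is bounded, up to a vanishing term, by an affine function of a weighted mean of the iterates, and every weak cluster point of these means is a fixed point. Neither asymptotic regularity nor the demiclosedness principle is used. We assume that the weight of the nonexpansive mapping tends to one and that the viscosity weights are positive, nonsummable and of bounded variation. The implicit parameters may be arbitrary in $[0,1]$.

**MSC:** 47H09; 47J25

**Keywords:** viscosity; generalized implicit rule; nonexpansive mapping; weighted mean; variational inequality

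## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex subset of a real Hilbert space $H$, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We consider a nonexpansive mapping $T:C\to C$ and a contraction $f:C\to C$ with coefficient $\theta\in[0,1)$, so that

$$\|Tx-Ty\|\le\|x-y\|,\qquad \|f(x)-f(y)\|\le\theta\|x-y\|,\qquad \forall x,y\in C.$$

The fixed point set $F(T)=\{x\in C:Tx=x\}$ is assumed to be nonempty.

In 2000, Moudafi [1] introduced the viscosity approximation method, which replaces the constant anchor in the iteration studied by Halpern [2] and Wittmann [3] with the contraction $f$; see also Xu [4]. The method selects the point $x^*\in F(T)$ that satisfies the variational inequality

$$\langle (I-f)x^*,y-x^*\rangle\ge0,\qquad\forall y\in F(T). \tag{1.1}$$

In 2015, Xu *et al.* [5] combined it with the implicit midpoint rule, and Yao *et al.* [6] treated a modified midpoint rule under different control conditions. In the same year, Ke and Ma [7] replaced the midpoint with a variable convex combination. Their two rules are

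$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\bigl(s_nx_n+(1-s_n)x_{n+1}\bigr) \tag{1.2}$$

and

$$x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+\gamma_nT\bigl(s_nx_n+(1-s_n)x_{n+1}\bigr), \tag{1.3}$$

and their main results can be stated together as follows.

**Theorem 1.1** ([7, Theorems 3.1 and 3.2]) *Suppose that $x_0\in C$, that all parameters lie in $(0,1)$, and that $0<\varepsilon\le s_n\le s_{n+1}<1$ for all $n$. Then $\{x_n\}$ converges strongly to the unique solution of (1.1) in each of the following cases:*

(a) *$\{x_n\}$ is given by (1.2), $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

(b) *$\{x_n\}$ is given by (1.3), $\alpha_n+\beta_n+\gamma_n=1$, $\gamma_n\to1$, $\sum\beta_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.*

The proofs in [5, 7] follow the pattern of Wittmann's. One shows in turn that $\{x_n\}$ is bounded, that $\|x_{n+1}-x_n\|\to0$, that $\|x_n-Tx_n\|\to0$, and, by demiclosedness, that the weak cluster points of $\{x_n\}$ lie in $F(T)$. A last estimate gives convergence in norm. That estimate can be shortened by the standard device of pairing the iteration with $x_{n+1}-x^*$ (see, *e.g.*, [6, 8]), but the preceding steps remain.

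A second approach uses a descent inequality and a case analysis of subsequences. Sulaver [9] has recently applied it to an implicit scheme built from averaged operators, with no regularity assumption on the implicit parameters. When $T$ is merely nonexpansive, the descent supplied by the implicit step carries the factor $1-s_n$. It therefore degenerates as $s_n\to1$, a case that Theorem 1.1 allows.

In this paper we study a weighted mean $w_n$ of the iterates instead. One inequality shows that $\{x_n\}$ is bounded and controls $\|x_n-x^*\|^2$ by an affine function of $w_n$. A second shows that the weak cluster points of $\{w_n\}$ are fixed points. This proves both parts of Theorem 1.1 at once. It also shows that the hypotheses on $\{s_n\}$, and the condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ in (b), can be deleted.

The way we recognize a weak limit of means as a fixed point comes from the nonlinear ergodic theory of Baillon [10] and of Brézis and Browder [11]. A mean ergodic theorem for the implicit midpoint rule was obtained in [12]. What we add is the observation that the weights arising in the error estimate for (1.3) are themselves suitable for the ergodic argument, whatever the values of $s_n$. Weak information about the means then gives strong convergence of the iterates.

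Section 2 contains two elementary lemmas with their proofs. Section 3 proves the convergence theorems, and Section 4 records their consequences for the three problems considered in [7].

## 2 Preliminaries

We use three textbook facts. The first is the Banach contraction principle. The second is that a bounded sequence in $C$ has a subsequence converging weakly (written $\rightharpoonup$) to a point of $C$. The third is the projection theorem: for a nonempty closed convex set $D\subset H$ and $x\in H$, the nearest point $P_Dx$ is the unique $p\in D$ such that

$$\langle x-p,y-p\rangle\le0,\qquad\forall y\in D. \tag{2.1}$$

Adding two instances of (2.1) gives $\|P_Dx-P_Dx'\|^2\le\langle x-x',P_Dx-P_Dx'\rangle$, so $P_D$ is nonexpansive.

The following functions are familiar from nonlinear ergodic theory; compare the attractive points of Takahashi and Takeuchi [13].

**Definition 2.1** For $y\in C$ and $x\in H$, put

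$$g_y(x):=\|x-Ty\|^2-\|x-y\|^2=2\langle x-y,y-Ty\rangle+\|y-Ty\|^2.$$

Thus $g_y$ is affine and weakly continuous, and $g_y(y)=\|y-Ty\|^2$.

**Lemma 2.1** *The set $F(T)$ is closed and convex, and (1.1) has exactly one solution in $F(T)$, namely the fixed point of the contraction $P_{F(T)}f$.*

*Proof* We have $F(T)=\bigcap_{y\in C}\{x\in C:g_y(x)\le0\}$: one inclusion holds because $T$ is nonexpansive, and the other follows on taking $y=x$. Hence $F(T)$ is closed and convex. By (2.1), a point $x^*\in F(T)$ solves (1.1) if and only if $x^*=P_{F(T)}f(x^*)$. The contraction principle now applies. □

The next lemma is a form of a well-known lemma of Xu [14], with no sign restriction on the sequence.

**Lemma 2.2** *Let $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$. Suppose that real sequences satisfy*

$$m_{n+1}\le(1-\lambda_n)m_n+\lambda_n\varepsilon_n+e_n,\qquad\forall n\ge0,$$

*where $\varepsilon_n\to0$ and $\sum|e_n|<\infty$. Then $\limsup_{n\to\infty}m_n\le0$.*

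*Proof* Fix $\delta>0$, and put $t_n=\sum_{j\ge n}e_j$ and $b_n=m_n+t_n-\delta$. Since $\varepsilon_n+t_n\to0$, there is an $N$ such that

$$b_{n+1}\le(1-\lambda_n)b_n+\lambda_n(\varepsilon_n+t_n-\delta)\le(1-\lambda_n)b_n,\qquad\forall n\ge N.$$

Hence $b_n\le b_N\prod_{j=N}^{n-1}(1-\lambda_j)\to0$, and so $\limsup m_n\le\delta$. □

## 3 Main results

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, $T:C\to C$ nonexpansive with $F(T)\ne\emptyset$, and $f:C\to C$ a contraction with coefficient $\theta\in[0,1)$. Let $\alpha_n,\gamma_n,s_n\in[0,1]$ and $\beta_n\in(0,1]$ satisfy:*

(1) *$\alpha_n+\beta_n+\gamma_n=1$ and $\lim_{n\to\infty}\gamma_n=1$;*

(2) *$\sum_{n=0}^\infty\beta_n=\infty$;*

(3) *$\sum_{n=0}^\infty|\beta_{n+1}-\beta_n|<\infty$.*

*Then, for every $x_0\in C$, the rule (1.3) defines a unique sequence $\{x_n\}$ in $C$. It converges strongly to the point $x^*=P_{F(T)}f(x^*)$, which is the unique solution of (1.1).*

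*Proof* The right-hand side of (1.3), as a function of $x_{n+1}$, maps $C$ into $C$ with Lipschitz constant $\gamma_n(1-s_n)<1$. So $\{x_n\}$ is well defined. Take $x^*$ from Lemma 2.1, and write

$$k=1-\theta,\qquad v=\frac{f(x^*)-x^*}{k},\qquad a_n=\|x_n-x^*\|,\qquad z_n=s_nx_n+(1-s_n)x_{n+1},$$

$$c_n=1-\gamma_n(1-s_n)=\alpha_n+\beta_n+\gamma_ns_n,\qquad\lambda_n=\frac{k\beta_n}{c_n}.$$

Since $\beta_n\le c_n\le1$, we have $k\beta_n\le\lambda_n\le1$, and $\sum\lambda_n=\infty$ by (2). Define the weighted means $w_n\in C$ by

$$w_0=x_0,\qquad w_{n+1}=(1-\lambda_n)w_n+\lambda_nx_{n+1}. \tag{3.1}$$

The argument has three steps.

**Step 1.** *The sequences $\{x_n\}$ and $\{w_n\}$ are bounded, and*

$$\limsup_{n\to\infty}\bigl(a_n^2-2\langle v,w_n-x^*\rangle\bigr)\le0. \tag{3.2}$$

By (1.3),

$$x_{n+1}-x^*=\alpha_n(x_n-x^*)+\beta_n\bigl(f(x_n)-f(x^*)\bigr)+\gamma_n(Tz_n-x^*)+k\beta_nv.$$

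The sum of the first three terms on the right has norm at most

$$(\alpha_n+\theta\beta_n)a_n+\gamma_n\bigl(s_na_n+(1-s_n)a_{n+1}\bigr)=(c_n-k\beta_n)a_n+(1-c_n)a_{n+1}.$$

Take the inner product with $x_{n+1}-x^*$, subtract $(1-c_n)a_{n+1}^2$ and divide by $c_n$. This gives

$$a_{n+1}^2\le(1-\lambda_n)a_na_{n+1}+\lambda_n\langle v,x_{n+1}-x^*\rangle. \tag{3.3}$$

In particular, $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\|v\|$, so $a_n\le\max\{a_0,\|v\|\}$ for all $n$. Hence $\{x_n\}$, $\{w_n\}$, $\{f(x_n)\}$ and $\{Tz_n\}$ are bounded. Using $2a_na_{n+1}\le a_n^2+a_{n+1}^2$ in (3.3), we also get

$$a_{n+1}^2\le(1-\lambda_n)a_n^2+2\lambda_n\langle v,x_{n+1}-x^*\rangle.$$

By (3.1), this says that $r_n:=a_n^2-2\langle v,w_n-x^*\rangle$ satisfies $r_{n+1}\le(1-\lambda_n)r_n$. Thus $r_n\le r_0\prod_{j<n}(1-\lambda_j)\to0$, which proves (3.2).

**Step 2.** *For every $y\in C$,*

$$\limsup_{n\to\infty}g_y(w_n)\le0. \tag{3.4}$$

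Fix $y$ and consider the bounded sequence $h_n=\|x_n-y\|^2$. Condition (1) gives $\alpha_n,\beta_n\to0$, so $x_{n+1}-Tz_n\to0$ by (1.3) and boundedness. Since $T$ is nonexpansive and $\|\cdot\|^2$ is convex,

$$\|x_{n+1}-Ty\|^2=\|Tz_n-Ty\|^2+o(1)\le s_nh_n+(1-s_n)h_{n+1}+o(1).$$

Subtract $h_{n+1}$ and note that $c_n-s_n=(1-\gamma_n)(1-s_n)\to0$. For some sequence $\varepsilon_n\to0$, we obtain

$$g_y(x_{n+1})\le c_n(h_n-h_{n+1})+\varepsilon_n. \tag{3.5}$$

As $g_y$ is affine and $\lambda_nc_n=k\beta_n$, (3.1) and (3.5) yield

$$g_y(w_{n+1})\le(1-\lambda_n)g_y(w_n)+k\beta_n(h_n-h_{n+1})+\lambda_n\varepsilon_n.$$

In terms of $m_n:=g_y(w_n)+k\beta_nh_n$, this reads

$$m_{n+1}\le(1-\lambda_n)m_n+\lambda_n(\varepsilon_n+k\beta_nh_n)+k(\beta_{n+1}-\beta_n)h_{n+1}. \tag{3.6}$$

Here $\varepsilon_n+k\beta_nh_n\to0$, and the last term is absolutely summable by (3). Lemma 2.2 gives $\limsup m_n\le0$, and (3.4) follows because $g_y(w_n)\le m_n$.

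**Step 3.** *$x_n\to x^*$.*

Choose a subsequence along which $a_{n_i}^2\to\limsup_n a_n^2$ and $w_{n_i}\rightharpoonup y$ for some $y\in C$. Applying (3.4) to this $y$, we find

$$\|y-Ty\|^2=g_y(y)=\lim_{i\to\infty}g_y(w_{n_i})\le0.$$

So $y\in F(T)$. Now (3.2) and (1.1) give

$$\limsup_{n\to\infty}a_n^2\le2\langle v,y-x^*\rangle\le0.\qquad\square$$

**Theorem 3.2** *Let $C$, $T$ and $f$ be as in Theorem 3.1. Let $s_n\in[0,1]$ and $\alpha_n\in(0,1]$ satisfy:*

(1) *$\lim_{n\to\infty}\alpha_n=0$;*

(2) *$\sum_{n=0}^\infty\alpha_n=\infty$;*

(3) *$\sum_{n=0}^\infty|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then, for every $x_0\in C$, the sequence defined by (1.2) converges strongly to the point $x^*=P_{F(T)}f(x^*)$, which is the unique solution of (1.1).*

*Proof* Apply Theorem 3.1 with the weights $(0,\alpha_n,1-\alpha_n)$. □

**Remark 3.1** Theorems 3.2 and 3.1 contain parts (a) and (b) of Theorem 1.1, respectively. No condition on $\{s_n\}$ is needed because the factor $c_n$ in (3.5) cancels the denominator of $\lambda_n$. The choice $s_n\equiv1$ with constant $f$ in Theorem 3.2 gives Wittmann's theorem [3], so the proof dispenses with asymptotic regularity in that classical case too.

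**Remark 3.2** Condition (3) of Theorem 3.1 is used only for the last term of (3.6), and it may be replaced by $\beta_{n+1}/\beta_n\to1$, as in [4, 5]. Indeed, since $\lambda_n\ge k\beta_n$, that term is then $o(\lambda_n)$, and Lemma 2.2 applies with $e_n=0$.

## 4 Application

The three applications in [7] come from particular choices of $T$, so they hold under our weaker conditions. The reductions below are the known ones used there. In this section $f:C\to C$ is a contraction, $x_0\in C$, and $\{x_n\}$ is generated either by (1.3) with parameters as in Theorem 3.1 or by (1.2) with parameters as in Theorem 3.2.

### 4.1 A system of variational inequalities

For $i=1,\dots,N$, let $A_i:C\to H$ be $\delta_i$-inverse-strongly monotone, that is, $\langle A_ix-A_iy,x-y\rangle\ge\delta_i\|A_ix-A_iy\|^2$ on $C$, and let $0<\mu_i\le2\delta_i$. The system of Cai and Bu [15] asks for $u_1,\dots,u_N\in C$ such that, with $u_{N+1}=u_1$,

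$$\langle\mu_iA_iu_i+u_{i+1}-u_i,x-u_{i+1}\rangle\ge0,\qquad\forall x\in C,\ i=1,\dots,N. \tag{4.1}$$

Put $G_i=P_C(I-\mu_iA_i)$.

**Theorem 4.1** *Suppose that (4.1) is solvable, and take $T=G_N\cdots G_1$. Then $\{x_n\}$ converges strongly to $x^*=P_{F(T)}f(x^*)$, and the points $u_1=x^*$, $u_{i+1}=G_iu_i$ solve (4.1).*

*Proof* Each $G_i$ is nonexpansive, because

$$\|(I-\mu_iA_i)x-(I-\mu_iA_i)y\|^2\le\|x-y\|^2-\mu_i(2\delta_i-\mu_i)\|A_ix-A_iy\|^2.$$

By (2.1), the system (4.1) is equivalent to $u_{i+1}=G_iu_i$ for all $i$. Hence $F(T)\ne\emptyset$, and Theorems 3.1 and 3.2 apply. □

### 4.2 Constrained convex minimization

**Theorem 4.2** *Let $\varphi$ be a convex, Fréchet differentiable function on $C$ whose gradient is $\delta$-inverse-strongly monotone and whose set $\Omega$ of minimizers over $C$ is nonempty. Take $T=P_C(I-\mu\nabla\varphi)$ with $0<\mu\le2\delta$. Then $\{x_n\}$ converges strongly to the minimizer $x^*=P_\Omega f(x^*)$.*

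*Proof* By convexity, $u\in C$ belongs to $\Omega$ if and only if $\langle\nabla\varphi(u),x-u\rangle\ge0$ for all $x\in C$. This is (4.1) with $N=1$ and $A_1=\nabla\varphi$, so $F(T)=\Omega$ and Theorem 4.1 applies. □

### 4.3 *K*-Mapping

For $i=1,\dots,N$, let $T_i:C\to C$ be $\kappa_i$-strictly pseudo-contractive, that is, $\kappa_i\in[0,1)$ and

$$\|T_ix-T_iy\|^2\le\|x-y\|^2+\kappa_i\|(I-T_i)x-(I-T_i)y\|^2,\qquad\forall x,y\in C.$$

The $K$-mapping of Kangtunyakarn and Suantai [16] is $K=U_N$, where $U_0=I$ and $U_i=\mu_iT_iU_{i-1}+(1-\mu_i)U_{i-1}$.

**Theorem 4.3** *Suppose that $D=\bigcap_{i=1}^NF(T_i)\ne\emptyset$, and that $\kappa_i\le\omega_1$ and $0<\mu_i<\omega_2$ for all $i$, where $\omega_1+\omega_2<1$. Take $T=K$. Then $\{x_n\}$ converges strongly to the common fixed point $x^*=P_Df(x^*)$.*

*Proof* Suwannaut and Kangtunyakarn [17] proved that, under these assumptions, $K$ is nonexpansive and $F(K)=D$. Theorems 3.1 and 3.2 therefore apply. □

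## References

1. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
4. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
5. Xu, HK, Alghamdi, MA, Shahzad, N: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
6. Yao, Y, Shahzad, N, Liou, YC: Modified semi-implicit midpoint rule for nonexpansive mappings. Fixed Point Theory Appl. **2015**, 166 (2015)
7. Ke, Y, Ma, C: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 190 (2015)
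8. Luo, P, Cai, G, Shehu, Y: The viscosity iterative algorithms for the implicit midpoint rule of nonexpansive mappings in uniformly smooth Banach spaces. J. Inequal. Appl. **2017**, 154 (2017)
9. Sulaver, E: Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
10. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511-1514 (1975)
11. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Am. Math. Soc. **82**, 959-961 (1976)
12. Xu, HK, Alghamdi, MA, Shahzad, N: Ergodicity of the implicit midpoint rule for nonexpansive mappings. J. Inequal. Appl. **2015**, 4 (2015)
13. Takahashi, W, Takeuchi, Y: Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space. J. Nonlinear Convex Anal. **12**, 399-406 (2011)
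14. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
15. Cai, G, Bu, SQ: Hybrid algorithm for generalized mixed equilibrium problems and variational inequality problems and fixed point problems. Comput. Math. Appl. **62**, 4772-4782 (2011)
16. Kangtunyakarn, A, Suantai, S: A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. **71**, 4448-4460 (2009)
17. Suwannaut, S, Kangtunyakarn, A: Strong convergence theorem for the modified generalized equilibrium problem and fixed point problem of strictly pseudo-contractive mappings. Fixed Point Theory Appl. **2014**, 86 (2014)
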